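\documentclass[11pt,abstract=on]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mr}{\mathcal{M}_{\mathrm{reg}}}
\newcommand{\Ms}{\mathcal{M}_{\mathrm{sing}}}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title{Submanifolds for Convolutional Proximal Neural Networks with Limited Filter Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weights of a convolutional proximal neural network are convolutions that lie in a Stiefel manifold.
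Hertrich, Neumayer and Steidl proved that these convolutions form a submanifold if the filters have full length.
In this paper, we extend their result to filters of every length in every spatial dimension $\nu$.
For $q$ input channels and $p\ge 2^\nu q$ output channels, the feasible set is a submanifold of explicit dimension outside a closed subset of codimension at least $2(p-2^\nu q)+1$.
Neither bound depends on the filter length, and the exceptional set cannot be avoided.
The threshold $2q$ for signals is exact, and the threshold $4q$ for images cannot be lowered to $3q-2$.
Finally, we determine the exceptional set for signals, together with its dimension.
\end{abstract}

\section{Introduction}
Convergence proofs for Plug-and-Play algorithms often require an averaged denoiser.
Proximal neural networks (PNNs) \cite{HHNPSS} have this property because their weight matrices, or the transposes, lie in a Stiefel manifold.
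Convolutional PNNs (cPNNs) were introduced by Hertrich, Neumayer and Steidl \cite{HNS}.
Their main structural result \cite[Prop.~6]{HNS} states that the admissible convolutions with filters of \emph{full length} form a submanifold, whose tangent spaces consist of the convolutions tangent to the Stiefel manifold.
This permits training by Riemannian gradient steps.
The proof uses that products of such convolutions are of the same type, which is false for short filters.
For these, it is pointed out in \cite{HNS} that the submanifold property is lost, and the constraint is replaced by a penalty.

Orthogonal convolutions with short filters are also known as paraunitary filter banks.
For signals, they factor into filters of length two, see \cite{Vai93} and, for the rectangular case, \cite{AJL}.
Li et al.\ \cite{Li19} counted the connected components for signals with equally many input and output channels, and observed that their product parametrization is incomplete for images.
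Further constructions by products can be found in \cite{SBH,UD}, and unitary convolutions of full length are studied in \cite{KBLL}.
Achour, Malgouyres and Mamalet \cite{AMM} characterized the architectures for which the feasible set is nonempty.
For short nonseparable filters in two or more dimensions, we know of no earlier result that gives the dimension of this set or bounds its singular part.

In this paper, we show that the submanifold theorem holds almost everywhere for \emph{all} filter lengths, provided that the ratio of the channel numbers is at least $2^\nu$.
Here, $\nu$ is the spatial dimension.
More precisely, consider filters of size $(N+1)^\nu$ with $q$ input and $p\ge 2^\nu q$ output channels.
On periodic signals of side length at least $2N+1$, the feasible set has dimension
\[
\delta=pq(N+1)^\nu-\tfrac12\bigl(q^2(2N+1)^\nu+q\bigr).
\]
Outside a closed set of dimension at most $\delta-2(p-2^\nu q)-1$, it is a submanifold whose tangent spaces have the same description as in \cite{HNS}.
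This is Theorem~\ref{thm:main}, which also covers shorter signals.
Finding one point with a Jacobian of full rank does not prove such a statement, since the feasible set may have larger parts on which the Jacobian is everywhere degenerate.
Indeed, this happens for the channel numbers and the filter size used for images in \cite{HNS}.

Our proof rescales the filter coefficients such that, in the limit, different constraints depend on disjoint sets of variables.
This strategy is classical in commutative algebra, and the closest use that we know is that of Conca and Welker \cite{CW} for orthogonal representations of graphs.
The selection of monomials by quadratic weights goes back to Strassen \cite{Str}.
The number $2^\nu$ also occurs in the theorem of Fr\"oberg, Ottaviani and Shapiro \cite{FOS} that a general complex form of even degree in $\nu+1$ variables is a sum of $2^\nu$ squares.
Their result concerns general values of a quadratic map, whereas we have to control one very special level set.

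The paper is organized as follows.
Section~\ref{sec:prelim} fixes the notation and collects facts on dimensions.
In Section~\ref{sec:reg}, we split the feasible set into a regular and a singular part and provide the tangent spaces and a retraction for the former.
Section~\ref{sec:main} contains the main theorem and lower bounds on the required number of channels.
Sharper results for signals follow in Section~\ref{sec:signals}, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
We fix integers $\nu\ge1$, $p\ge q\ge1$ and $1\le N<m$.
In the notation of \cite{HNS}, we have $p=m_1$, $q=m_2$, and $N=2l$ for limited filter lengths.
Layers with more input than output channels are covered by transposition.
Real matrices and tuples of them carry the Frobenius inner product with norm $\|\cdot\|$.

\paragraph{Convolutions in the Stiefel manifold}
The Stiefel manifold $\St(d,n)=\{T\in\R^{n,d}:T^\tT T=I_d\}$ has the tangent spaces $\mathcal T_T\St(d,n)=\{X:T^\tT X+X^\tT T=0\}$, see \cite{AMS}.
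Let $\Omega\coloneqq\{0,\ldots,N\}^\nu$.
A \emph{filter} is a tuple $A=(A_\alpha)_{\alpha\in\Omega}$ with $A_\alpha\in\R^{p,q}$, and $\mathcal V$ is the space of all filters.
Placing the blocks side by side, we also regard $A$ as a matrix in $\R^{p,w}$, where
\[
w\coloneqq q(N+1)^\nu .
\]
The periodic convolution
\[
(T(A)x)_k\coloneqq\sum_{\alpha\in\Omega}A_\alpha x_{k-\alpha},\qquad k\in\Z_m^\nu,
\]
defines a matrix $T(A)\in\R^{n,d}$ with $n=pm^\nu$ and $d=qm^\nu$.
Up to a constant factor, $A\mapsto T(A)$ is an isometry.
We are interested in the feasible set
\[
\M\coloneqq\{A\in\mathcal V:T(A)\in\St(d,n)\}.
\]

Let $\Delta$ be the image of $\Omega-\Omega$ in $\Z_m^\nu$.
Then $T(A)^\tT T(A)$ is the convolution with $G(A)=(G_s(A))_{s\in\Delta}$, where
\[
G_s(A)\coloneqq\sum_{\substack{\alpha,\beta\in\Omega\\ \beta-\alpha\equiv s\bmod m}}A_\alpha^\tT A_\beta .
\]
We use the same symbol $G$ for filters with any number of rows.
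This quadratic map takes values in
\[
\mathcal S\coloneqq\bigl\{(Q_s)_{s\in\Delta}:Q_s\in\R^{q,q},\ Q_{-s}=Q_s^\tT\bigr\}.
\]
Thus, $\M=G^{-1}(E)$, where $E_0=I_q$ and $E_s=0$ for $s\ne0$.
We set
\begin{equation}\label{eq:delta}
r\coloneqq\dim\mathcal S=\tfrac12\bigl(q^2\min(m,2N+1)^\nu+q\theta\bigr),\qquad \delta\coloneqq pw-r .
\end{equation}
Here, $\theta$ is the number of $s\in\Delta$ with $s=-s$.
It equals $2^\nu$ if $m$ is even and $m\le2N$, and $1$ otherwise.

\paragraph{Dimension}
We use the real dimension of semialgebraic sets in $\R^k$ and the complex dimension of constructible sets in $\C^k$, with $\dim\emptyset=-\infty$.
A semialgebraic set of dimension $j$ is a finite union of submanifolds of dimension at most $j$.
For the following standard facts, see \cite[Chaps.~2, 9]{BCR} and \cite[Lects.~3, 11]{Har}.

\begin{thm}[Properties of the dimension]\label{thm:dim}
\hspace{1em}
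\begin{itemize}
\item[i)] Let $\pi$ be a polynomial map on a constructible (semialgebraic) set $Y$.
Then the sets $X_j=\{x:\dim\pi^{-1}(x)=j\}$ are constructible (semialgebraic), and $\dim Y=\max_{j\ge0}(j+\dim X_j)$.
\item[ii)] Let $Z\subseteq\C^k$ be the common zero set of homogeneous polynomials of positive degree.
Then $\dim Z$ is the smallest codimension of a linear subspace $L$ with $L\cap Z=\{0\}$.
\item[iii)] If the components of $f\colon\C^k\to\C^j$ are quadratic forms, then $\dim f^{-1}(y)\le\dim f^{-1}(0)$ for all $y\in\C^j$.
\item[iv)] If a semialgebraic set $X\subseteq\R^k$ is contained in a constructible set $Y\subseteq\C^k$, then $\dim X\le\dim Y$.
\end{itemize}
\end{thm}

Part iii) follows from ii).
If $L$ meets $f^{-1}(0)$ only in $0$, then $L\times\{0\}$ meets the cone $\{(x,h):f(x)=h^2y\}$ only in $0$, and this cone contains a copy of $f^{-1}(y)\times(\C\setminus\{0\})$.

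\section{Regular and Singular Filters}\label{sec:reg}
Let $J_A\coloneqq DG(A)\colon\mathcal V\to\mathcal S$.
We call $A\in\M$ \emph{regular} if $J_A$ is surjective and \emph{singular} otherwise.
This splits $\M$ into a relatively open set $\Mr$ and a real algebraic set $\Ms$.

For $\Lambda\in\mathcal S$, consider the symmetric matrix
\[
H(\Lambda)\coloneqq(\Lambda_{\beta-\alpha})_{\alpha,\beta\in\Omega}\in\R^{w,w},
\]
which vanishes only for $\Lambda=0$.
Since $\langle\Lambda,G(A)\rangle=\operatorname{tr}(AH(\Lambda)A^\tT)$, the adjoint of $J_A$ is given by
\begin{equation}\label{eq:adj}
J_A^*\Lambda=2AH(\Lambda).
\end{equation}

\begin{lemma}\label{lem:mult}
A filter $A\in\M$ is singular if and only if $AH(\Lambda)=0$ for some $\Lambda\in\mathcal S\setminus\{0\}$.
Every such $\Lambda$ fulfills $\Lambda_0=0$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:adj}.
For $X=(A_\alpha\Lambda_0)_\alpha$, we have $(J_AX)_s=E_s\Lambda_0+\Lambda_0E_s$.
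Hence, $0=\langle\Lambda,J_AX\rangle=2\|\Lambda_0\|^2$.
\end{proof}

The regular part has all the structure needed for a Riemannian gradient step.
Parts ii) and iii) below use standard arguments, and iii) is the orthographic retraction studied in \cite{AM}.

\begin{proposition}\label{prop:reg}
\hspace{1em}
\begin{itemize}
\item[i)] If $p\ge2^{\nu-1}q$, then $\Mr\ne\emptyset$.
\item[ii)] If nonempty, $\Mr$ is a smooth submanifold of dimension $\delta$.
For $A\in\Mr$, it holds $\mathcal T_A\Mr=\ker J_A$, i.e.,
\begin{equation}\label{eq:tangent}
T(\mathcal T_A\Mr)=T(\mathcal V)\cap\mathcal T_{T(A)}\St(d,n).
\end{equation}
The orthogonal projection onto $\mathcal T_A\Mr$ is $I-J_A^\dagger J_A$, where $J_A^\dagger\coloneqq J_A^*(J_AJ_A^*)^{-1}$.
\item[iii)] Let $A\in\Mr$, let $\sigma>0$ be the smallest singular value of $J_A^*$, and set $c\coloneqq(N+1)^{\nu/2}$.
For $X\in\mathcal T_A\Mr$ with $\|X\|<\sigma/(8c)$, the iteration
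\[
Y^{(0)}=0,\qquad Y^{(k+1)}=-J_A^\dagger G\bigl(X+Y^{(k)}\bigr)
\]
converges to some $Y(X)$, and $\mathcal R_A(X)\coloneqq A+X+Y(X)$ is a local retraction on $\Mr$.
\end{itemize}
\end{proposition}

\begin{proof}
i) Let $\mathcal C\coloneqq\{0\}\times\{0,N\}^{\nu-1}$ and choose $U_\gamma\in\St(q,p)$, $\gamma\in\mathcal C$, with mutually orthogonal ranges.
Set $A_\gamma\coloneqq|\mathcal C|^{-1/2}U_\gamma$ for $\gamma\in\mathcal C$ and let all other blocks vanish.
Then $G(A)=E$.
If $AH(\Lambda)=0$, multiplication by $U_\gamma^\tT$ yields $\Lambda_{\beta-\gamma}=0$ for all $\beta\in\Omega$ and $\gamma\in\mathcal C$.
These differences fill $\{0,\ldots,N\}\times\{-N,\ldots,N\}^{\nu-1}$.
Together with $\Lambda_{-s}=\Lambda_s^\tT$, we get $\Lambda=0$, so that $A$ is regular.

ii) This is the regular value theorem.
For \eqref{eq:tangent}, note that $T(A)^\tT T(X)+T(X)^\tT T(A)$ is the convolution with $J_AX$.

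iii) For $W\in\mathcal V$, Young's inequality and $\sum_\alpha\|W_\alpha\|\le c\|W\|$ give $\|G(W)\|\le c\|W\|^2$ and $\|J_W\|_{\mathrm{op}}\le2c\|W\|$.
Let $\rho\coloneqq\sigma/(8c)$.
On the ball $\|Y\|\le\rho$, the map $Y\mapsto-J_A^\dagger G(X+Y)$ is therefore bounded by $4c\rho^2/\sigma=\rho/2$ and has Lipschitz constant at most $4c\rho/\sigma=1/2$.
Its unique fixed point $Y=Y(X)$ is smooth in $(A,X)$ by the implicit function theorem, and $\|Y\|\le2\|Y^{(1)}\|\le2c\|X\|^2/\sigma$.
Thus, $\mathcal R_A(0)=A$ and $D\mathcal R_A(0)$ is the identity.
Moreover,
\[
G(A+X+Y)=E+J_AY+G(X+Y)=E .
\]
Finally, $\|J_{A+X+Y}-J_A\|_{\mathrm{op}}\le4c\rho<\sigma$ shows that $\mathcal R_A(X)$ is regular.
\end{proof}

For full length $N=m-1$, every $Q\in\mathcal S$ equals $J_AX$ for the filter $X$ with $T(X)=\frac12T(A)T(Q)$.
This is the argument of \cite[Prop.~6]{HNS}, and it gives $\Ms=\emptyset$.
The next example shows that for $p>q$ an exceptional set is needed at every odd length between $3$ and $m-1$.

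\begin{example}\label{ex:cone}
Let $p>q$, $N=2l$ and $m\ge N+2$.
Let $A\in\M$ have the single nonzero block $U\in\St(q,p)$ at $\gamma=(l,\ldots,l)$, and let $s\coloneqq(l+1,0,\ldots,0)\in\Omega$.
Neither $\gamma+s$ nor $\gamma-s$ is congruent to a point of $\Omega$, so that $G_s(A+X)=G_s(X)$ for all $X\in\mathcal V$.
Consequently, the velocity $X$ at $A$ of any $C^1$ curve in $\M$ satisfies $G_s(X)=0$.

Choose a unit vector $v$ with $U^\tT v=0$.
Let $X^\alpha$ be the filter whose only nonzero block is $(v,0,\ldots,0)$ at position $\alpha$.
Multiplying the first column of $U$ by $\cos t$ and adding $\sin t\,X^\alpha$ gives a curve in $\M$ with velocity $X^\alpha$.
However, the upper left entry of $G_s(X^0+X^s)$ is at least $1$.
Hence, the velocities do not form a linear space, and $\M$ is not a $C^1$ submanifold near $A$.
\end{example}

\section{The Submanifold Theorem for Arbitrary Filter Lengths}\label{sec:main}
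In this section, we prove that $\Ms$ is small.
Subsection~\ref{sec:degen} treats a homogeneous problem with exactly
\[
p_0\coloneqq2^\nu q
\]
rows.
In Subsection~\ref{sec:size}, we deduce the theorem and examine how far it can be improved.

\subsection{Decoupling the Orthogonality Constraints}\label{sec:degen}
We number the input channels by $i=0,\ldots,q-1$.
The $w$ columns of a filter are labeled injectively by
\[
u(i,\alpha)\coloneqq(i+q\alpha_1,\alpha_2,\ldots,\alpha_\nu)\in\Z^\nu,\qquad\alpha\in\Omega,
\]
and the $p_0$ rows by the elements of
\[
K\coloneqq\{qN,\ldots,qN+2q-1\}\times\{N,N+1\}^{\nu-1}.
\]
The reason for this choice is the following property.

\begin{lemma}\label{lem:match}
For all $i,j\in\{0,\ldots,q-1\}$ and $s\in\{-N,\ldots,N\}^\nu$, there exist $\alpha,\beta\in\Omega$ with $\beta-\alpha=s$ and $u(i,\alpha)+u(j,\beta)\in K$.
\end{lemma}

\begin{proof}
We treat the coordinates $t=1,\ldots,\nu$ separately.
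Subject to $\beta_t-\alpha_t=s_t$, the sum $\alpha_t+\beta_t$ attains all integers in $[|s_t|,2N-|s_t|]$ with the parity of $s_t$.
Hence, it attains $N$ if $N-s_t$ is even, and both $N-1$ and $N+1$ otherwise.
This settles the case $t\ge2$.

The first coordinate of $u(i,\alpha)+u(j,\beta)$ is $i+j+q(\alpha_1+\beta_1)$, where $0\le i+j\le2q-2$.
If $N-s_1$ is even, we take $\alpha_1+\beta_1=N$.
Otherwise, we take $N+1$ if $i+j<q$ and $N-1$ if $i+j\ge q$.
In each case, the result lies in $\{qN,\ldots,qN+2q-1\}$.
\end{proof}

From now on, $G$ and $H$ are extended to complex arguments by the same formulas, without conjugation.
Let $\mathcal S^\circ$ be the space of all $\Lambda$ in the complexification of $\mathcal S$ for which $\Lambda_0$ has zero diagonal.

\begin{proposition}\label{prop:cone}
The set
\[
Z\coloneqq\bigl\{(B,\Lambda)\in\C^{p_0,w}\times\mathcal S^\circ:G(B)=0,\ BH(\Lambda)=0\bigr\}
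\]
has dimension at most $p_0w-r$.
\end{proposition}

\begin{proof}
\emph{1.~Coordinates:}
Let $\mathcal E$ be the set of classes $e=\{(i,j,s),(j,i,-s)\}$ with $0\le i,j<q$ and $s\in\Delta$, so that $|\mathcal E|=r$.
Let $\mathcal E^\circ$ consist of all classes except those of the triples $(i,i,0)$.
For each $e$, we fix a representative $(i,j,s)$ and write $B=(b_{k,u})$ and
\[
g_e(B)\coloneqq(G_s(B))_{ij}=\sum_{(u,v)\in I_e}\sum_{k\in K}b_{k,u}b_{k,v},
\]
where $I_e$ is the set of pairs $(u(i,\alpha),u(j,\beta))$ with $\alpha,\beta\in\Omega$ and $\beta-\alpha\equiv s\bmod m$.
An unordered pair $\{u,v\}$ belongs to only one class $e$.
For $(u,v)\in I_e$, we have $u\neq v$ if $e\in\mathcal E^\circ$, and $u=v$ otherwise, since $N<m$.

The numbers $\lambda_e\coloneqq|e|(\Lambda_s)_{ij}$, $e\in\mathcal E^\circ$, are coordinates on $\mathcal S^\circ$, and $\operatorname{tr}(BH(\Lambda)B^\tT)=\sum_{e\in\mathcal E^\circ}\lambda_eg_e(B)$.
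Therefore, $Z$ is given by
\begin{equation}\label{eq:system}
g_e(B)=0\quad(e\in\mathcal E),\qquad\sum_{e\in\mathcal E^\circ}\lambda_e\nabla g_e(B)=0 .
\end{equation}

\emph{2.~Rescaling:}
For $\varepsilon\ne0$, let $S_\varepsilon$ multiply the entry $b_{k,u}$ by $\varepsilon^{\|2u-k\|^2}$.
Then the monomial $b_{k,u}b_{k,v}$ is multiplied by $\varepsilon$ to the power
\[
\|2u-k\|^2+\|2v-k\|^2=2\|u-v\|^2+2\|u+v-k\|^2 .
\]
With $\mu_e\coloneqq\min_{(u,v)\in I_e}2\|u-v\|^2$, the function $g_e^\varepsilon(B)\coloneqq\varepsilon^{-\mu_e}g_e(S_\varepsilon B)$ is thus a polynomial in $(\varepsilon,B)$.
Its value at $\varepsilon=0$ is
\begin{equation}\label{eq:limit}
g_e^0(B)=\sum_{\substack{(u,v)\in I_e,\ u+v\in K\\2\|u-v\|^2=\mu_e}}b_{u+v,u}\,b_{u+v,v}.
\end{equation}
For $\varepsilon\in\C$, let $Z_\varepsilon$ be the solution set of \eqref{eq:system} with $g_e^\varepsilon$ in place of $g_e$.
All its equations are homogeneous of degree two in $(B,\lambda)$.
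For $\varepsilon\ne0$, we have $\nabla g_e^\varepsilon(B)=\varepsilon^{-\mu_e}S_\varepsilon\nabla g_e(S_\varepsilon B)$.
Hence, the linear isomorphism $(B,\lambda)\mapsto(S_\varepsilon B,(\varepsilon^{-\mu_e}\lambda_e)_e)$ maps $Z_\varepsilon$ onto $Z$.

\emph{3.~The limit system:}
The difference $u(j,\beta)-u(i,\alpha)$ depends only on $i$, $j$ and the integer vector $\beta-\alpha$.
By Lemma~\ref{lem:match}, a pair attaining $\mu_e$ can therefore be replaced by one that attains $\mu_e$ and has its sum in $K$.
Thus, the sum \eqref{eq:limit} is not empty.

A variable $b_{k,u}$ can occur in \eqref{eq:limit} only within the monomial $b_{k,u}b_{k,k-u}$, and the pair $\{u,k-u\}$ determines $e$.
Consequently, the forms $g_e^0$ depend on pairwise disjoint groups of variables $x_e\in\C^{n_e}$, and distinct monomials of one form share no variable.
In particular, each $g_e^0$ is a nondegenerate quadratic form in $x_e$.
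We have $n_e\ge2$ for $e\in\mathcal E^\circ$ and $n_e\ge1$ otherwise.

It follows that $Z_0$ is a Cartesian product.
The entries of $B$ that occur in no $x_e$ are free.
For $e\notin\mathcal E^\circ$, the factor is $\{x_e:g_e^0(x_e)=0\}$, which has dimension $n_e-1$.
For $e\in\mathcal E^\circ$, the factor is
\[
\bigl\{(x_e,\lambda_e):g_e^0(x_e)=0,\ \lambda_e\nabla g_e^0(x_e)=0\bigr\}
=\bigl(\{g_e^0=0\}\times\{0\}\bigr)\cup\bigl(\{0\}\times\C\bigr),
\]
which has dimension $\max(n_e-1,1)=n_e-1$.
Summing up, we obtain $\dim Z_0=p_0w-r$.

\emph{4.~Conclusion:}
By Theorem~\ref{thm:dim}ii), there is a linear subspace $L$ of codimension $p_0w-r$ with $L\cap Z_0=\{0\}$.
The equations of $Z_0$ have no common zero on the unit sphere of $L$.
By compactness, the same holds for those of $Z_\varepsilon$ if $|\varepsilon|$ is small.
Then $L\cap Z_\varepsilon=\{0\}$ by homogeneity, and Theorem~\ref{thm:dim}ii) yields $\dim Z=\dim Z_\varepsilon\le p_0w-r$ for small $\varepsilon\ne0$.
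\end{proof}

\subsection{Size of the Singular Set}\label{sec:size}
We can now prove our main result.
The remaining observation is that every row beyond the first $p_0$ raises the bound on the codimension by two.

\begin{thm}\label{thm:main}
Let $\nu\ge1$, $1\le N<m$ and $p\ge2^\nu q$, and let $\delta$ be given by \eqref{eq:delta}.
Then
\[
\dim\M=\delta\qquad\text{and}\qquad\dim\Ms\le\delta-2(p-2^\nu q)-1 .
\]
In particular, the closed set $\Ms$ has $\delta$-dimensional Hausdorff measure zero.
The set $T(\M\setminus\Ms)$ is a nonempty $\delta$-dimensional submanifold of $\St(d,n)$, with the tangent spaces, projections and retraction from Proposition~\ref{prop:reg}.
\end{thm}

\begin{proof}
1. Consider the constructible set
\[
Y\coloneqq\bigl\{(A,\Lambda)\in\C^{p,w}\times(\mathcal S^\circ\setminus\{0\}):G(A)=E,\ AH(\Lambda)=0\bigr\}.
\]
Fix $\Lambda\in\mathcal S^\circ\setminus\{0\}$ and denote the fibers of $Y$ and $Z$ over $\Lambda$ by $Y_\Lambda$ and $Z_\Lambda$.
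The matrix $H(\Lambda)$ is symmetric, nonzero and has zero diagonal.
Hence, it has an invertible principal $2\times2$ submatrix, and its kernel has dimension at most $w-2$.

We split $A\in Y_\Lambda$ into its first $p_0$ rows $B$ and the remaining rows $C$, so that $G(A)=G(B)+G(C)$.
The condition $CH(\Lambda)=0$ confines $C$ to a linear space of dimension at most $(p-p_0)(w-2)$.
For fixed $C$, the matrix $B$ lies in the level set $G(B)=E-G(C)$ of $G$ on the linear space $\{B:BH(\Lambda)=0\}$.
By Theorem~\ref{thm:dim}iii), this level set has dimension at most $\dim Z_\Lambda$.
Thus,
\[
\dim Y_\Lambda\le\dim Z_\Lambda+(p-p_0)(w-2).
\]

2. Partition $\mathcal S^\circ\setminus\{0\}$ according to the value of $\dim Z_\Lambda$.
Theorem~\ref{thm:dim}i) and Proposition~\ref{prop:cone} give
\[
\dim Y\le\dim Z+(p-p_0)(w-2)\le\delta-2(p-p_0).
\]
Since $\Lambda$ can be scaled, every nonempty fiber of the projection $\pi(A,\Lambda)\coloneqq A$ on $Y$ has dimension at least one.
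Therefore, $\dim\pi(Y)\le\delta-2(p-p_0)-1$.
By Lemma~\ref{lem:mult}, we have $\Ms\subseteq\pi(Y)$, and Theorem~\ref{thm:dim}iv) yields the bound on $\dim\Ms$.
The other claims now follow from Proposition~\ref{prop:reg}.
\end{proof}

The next proposition shows that the number of channels cannot be reduced by more than $q+2^{\nu-1}-1$, and that the factor $2$ in the codimension is optimal.

\begin{proposition}\label{prop:lower}
Let $m\ge2N+1$.
\begin{itemize}
\item[i)] If $p<2^{\nu-1}q$, then $\M=\Ms$ for all sufficiently large $N$.
\item[ii)] If $p\le(2^\nu-1)q-2^{\nu-1}$, then $\dim\Ms>\delta$ for all sufficiently large $N$.
\item[iii)] If $N\ge2$ and $p\ge w$, then $\dim\Ms\ge\delta-2p$.
\end{itemize}
\end{proposition}

\begin{proof}
We write $\delta=\delta(p,q)$.

i) We have $\delta(p,q)=q(p-2^{\nu-1}q)N^\nu+O(N^{\nu-1})$.
This is negative for large $N$, and then $J_A$ cannot be surjective.

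ii) Since $\M\ne\emptyset$, the proof of i) allows us to assume $p\ge2^{\nu-1}q$.
Then the hypothesis forces $q\ge2$, and $p-1\ge2^{\nu-1}(q-1)$.
By Proposition~\ref{prop:reg}, the feasible set for the channel numbers $(p-1,q-1)$ has dimension at least $\delta(p-1,q-1)$.
It embeds into $\M$ by adding one channel on which the convolution acts as the identity.
Further,
\[
\delta(p-1,q-1)-\delta(p,q)=\bigl(2^{\nu-1}(2q-1)-p-q+1\bigr)N^\nu+O(N^{\nu-1}),
\]
and the leading coefficient is at least $1$.
Hence, $\dim\M>\delta\ge\dim\Mr$ for large $N$, which implies the claim.

iii) Let $s\coloneqq(N,\ldots,N)$ and let $\mathcal V'$ consist of the filters for which the first columns of $A_0$ and $A_s$ vanish.
For $A\in\mathcal V'$, the upper left entry of $(J_AX)_s=A_0^\tT X_s+X_0^\tT A_s$ is always zero.
Thus, $\M\cap\mathcal V'\subseteq\Ms$.
Identify $\mathcal V'$ with $\R^{p,w-2}$.
Taking mutually orthogonal nonzero columns of suitable lengths, we find a point of $\M\cap\mathcal V'$ with full column rank.
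Near this point, $G$ is the submersion $A\mapsto A^\tT A$ into the symmetric matrices, followed by a linear map of rank at most $r$.
Therefore, $\dim(\M\cap\mathcal V')\ge p(w-2)-r$.
\end{proof}

\begin{example}
The image experiments in \cite{HNS} use $128$ and $64$ channels and $l=5$.
For general $11\times11$ filters, this corresponds to $\nu=2$, $N=10$, $p=128$ and $q=64$, where
\[
\delta(128,64)=88032<92925=\delta(127,63).
\]
Regular filters exist by Proposition~\ref{prop:reg}i), but the proof of Proposition~\ref{prop:lower}ii) shows that the singular ones form a set of larger dimension.
In contrast, for $p=128$ and $q\le32$, almost every feasible filter is regular, whatever its size.
\end{example}

\begin{remark}[Product parametrizations]
The construction in \cite{Li19} combines a constant matrix with $\nu N$ factors, each determined by an orthogonal projector in $\R^p$.
Such products depend on at most $\nu Np^2/4+pq$ parameters.
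For $\nu\ge2$ and fixed $p\ge2^\nu q$, the dimension $\delta$ grows like $N^\nu$.
Hence, for long filters, these products cover only a null set of $\M$.
\end{remark}

\section{Filters for Signals}\label{sec:signals}
For signals, the singular set can be described exactly.
In this section, let $\nu=1$ and $m\ge2N+1$.
We identify a filter with $A(z)=\sum_{\alpha=0}^NA_\alpha z^\alpha$ and write $F^*(z)\coloneqq F(1/z)^\tT$ for matrix Laurent polynomials $F$.
Then $A\in\M$ if and only if $A^*A=I_q$.

\begin{lemma}\label{lem:ends}
A filter $A\in\M$ is singular if and only if $\rank A_0<q$ and $\rank A_N<q$.
\end{lemma}

\begin{proof}
If $A_0x=0$ and $A_Ny=0$ with $x,y\ne0$, then $x^\tT(J_AX)_Ny=0$ for all $X$, and $A$ is singular.

Conversely, let $AH(\Lambda)=0$ with $\Lambda\ne0$, and set $L(z)\coloneqq\sum_{|s|\le N}\Lambda_sz^s$, so that $L^*=L$.
The blocks of $AH(\Lambda)$ are the coefficients of $z^0,\ldots,z^N$ in $AL$.
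Hence, $AL=F_-+F_+$, where $F_-$ contains only negative powers and $F_+$ only powers larger than $N$.
Multiplying by $A^*$ on either side, we obtain only negative powers from $F_-$ and only positive powers from $F_+$.
In particular, $L=A^*AL=L_-+L_+$ has the negative and positive parts $L_\pm=A^*F_\pm$.
Likewise, the identity $(ALA^*)^*=ALA^*$ implies $F_\pm A^*=AF_\mp^*$.
Thus, $F_\pm=AF_\mp^*A$, and consequently
\[
AL_\pm=AA^*F_\pm=F_\pm .
\]
Let $j\in\{1,\ldots,N\}$ be minimal with $\Lambda_j\ne0$.
The coefficient of $z^j$ in $AL_+=F_+$ gives $A_0\Lambda_j=0$, and that of $z^{N-j}$ in $AL_-=F_-$ gives $A_N\Lambda_j^\tT=0$.
\end{proof}

Next, we combine this lemma with the classical factorization of paraunitary filter banks, see \cite{Vai93}, whose basic step we recall.
Write $\M^N$ and $\delta_N$ for $\M$ and $\delta$, and set $\M^0\coloneqq\St(q,p)$ and $\delta_0\coloneqq\dim\M^0$.
Then $\delta_N=\delta_{N-1}+q(p-q)$.
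Let $\Gr_j$ be the set of orthogonal projectors of rank $j$ in $\R^p$, a connected analytic manifold of dimension $j(p-j)$, and define
\[
\pi_j\colon\Gr_j\times\M^{N-1}\to\M^N,\qquad\pi_j(P,B)\coloneqq(I_p-P+zP)B .
\]
The filter $A=\pi_j(P,B)$ has the outer blocks $A_0=(I_p-P)B_0$ and $A_N=PB_{N-1}$.
Conversely, every $A\in\M^N$ fulfills $A_0^\tT A_N=0$.
If
\begin{equation}\label{eq:ranks}
\rank A_N\le j\le p-\rank A_0,
\end{equation}
then there exists $P\in\Gr_j$ with $PA_N=A_N$ and $PA_0=0$, and $A=\pi_j(P,B)$ with $B=(I_p-P+z^{-1}P)A\in\M^{N-1}$.
For $j=\rank A_N$, this preimage is unique.

\begin{thm}\label{thm:signals}
Let $\nu=1$, $N\ge2$ and $m\ge2N+1$.
\begin{itemize}
\item[i)] If $p<2q$, then $\dim\Ms\ge\delta$.
\item[ii)] If $p\ge2q$, then $\Mr$ is connected and dense in $\M$, and
\[
\dim\Ms=\delta-2(p-2q+1).
\]
\end{itemize}
\end{thm}

\begin{proof}
Set $\kappa\coloneqq p-2q+1$, so that $\dim\Gr_{q-1}=q(p-q)-\kappa$.
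Let $\M_+^N$ and $\M_-^N$ be the subsets of $\M^N$ on which $A_N$ and $A_0$, respectively, have rank $q$.
They are nonempty, relatively open, and exchanged by the reversal $A(z)\mapsto z^NA(1/z)$.
By Lemma~\ref{lem:ends}, their union is $\Mr$.
In particular, both are manifolds of dimension $\delta_N$.
For $N=0$, both equal $\M^0$.

i) The pairs $(P,B)\in\Gr_{q-1}\times\M_+^{N-1}$ with $\rank PB_{N-1}=q-1$ form a nonempty open set, on which $\pi_{q-1}$ is injective.
Its image has dimension $\delta_N-\kappa\ge\delta_N$.
As $N\ge2$, we have $B_0^\tT B_{N-1}=0$ and hence $\rank B_0\le p-q<q$.
By Lemma~\ref{lem:ends}, the image lies in $\Ms$.

ii) Steps 1 and 2 hold for all $N\ge1$.

\emph{1.~Density and connectedness:}
By \eqref{eq:ranks}, the map $\pi_q$ is onto.
Iterating, $\M^N$ is a polynomial image of the connected manifold $\Gr_q^N\times\St(q,p)$, so that $\dim\M^N=\delta_N$.
In these parameters, $A_N=P_1\cdots P_NU$.
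The analytic function $\det(A_N^\tT A_N)$ does not vanish identically and is therefore nonzero on a dense set.
Thus, $\M_+^N$ is dense, and so is $\M_-^N$ by reversal.
In particular, the two sets intersect.

The set $\M_+^N$ is the image under $\pi_q$ of the open set $\mathcal U$ of all $(P,B)\in\Gr_q\times\M_+^{N-1}$ with $\rank PB_{N-1}=q$.
For fixed $B$, this condition says that the range of $P$ is the graph of a linear map from the range of $B_{N-1}$ to its orthogonal complement.
Hence, the projection $\mathcal U\to\M_+^{N-1}$ is open and onto and has connected fibers.
By induction, $\M_+^N$ is connected, and so are $\M_-^N$ and $\Mr$.

\emph{2.~One rank deficient end:}
By \eqref{eq:ranks}, the set $\M^N\setminus\M_+^N$ is the image of $\pi_{q-1}$ and has dimension at most $\delta_N-\kappa$.
For $B\in\M_+^{N-1}\cap\M_-^{N-1}$, each of the conditions $\rank PB_{N-1}=q-1$ and $\rank(I_p-P)B_0=q$ holds for some $P\in\Gr_{q-1}$, and hence on a dense open set.
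On the pairs satisfying both, $\pi_{q-1}$ is injective with values in $\M_-^N\setminus\M_+^N$.
After reversal, we obtain
\begin{equation}\label{eq:oneend}
\dim(\M^N\setminus\M_-^N)=\dim(\M_+^N\setminus\M_-^N)=\delta_N-\kappa .
\end{equation}

\emph{3.~Two rank deficient ends:}
By Lemma~\ref{lem:ends}, $\Ms$ is the image under $\pi_{q-1}$ of the pairs $(P,B)$ with $\rank(I_p-P)B_0<q$.
This includes all pairs with $\rank B_0<q$.
By \eqref{eq:oneend} for $N-1$, these form a set of dimension $\delta_N-2\kappa$.
The subset with $B\in\M_+^{N-1}$ and $\rank PB_{N-1}=q-1$ has the same dimension, and $\pi_{q-1}$ is injective on it.

For the remaining pairs, $\rank B_0=q$ and the range of $P$ contains a line in the range of $B_0$.
This is impossible for $q=1$.
For $q\ge2$, such a $P$ is determined by the line and a $(q-2)$-dimensional subspace orthogonal to it.
For fixed $B$, these $P$ thus form a set of dimension at most
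\[
(q-1)+(q-2)(p-q+1)=\dim\Gr_{q-1}-\kappa-1 .
\]
Hence, the remaining pairs form a set of dimension at most $\delta_N-2\kappa-1$, and $\dim\Ms=\delta_N-2\kappa$.
\end{proof}

For signals, the condition $p\ge2q$ in Theorem~\ref{thm:main} is therefore necessary, and the general bound on $\dim\Ms$ exceeds the true value by one.
The channel numbers $128$ and $64$ of the signal experiments in \cite{HNS} lie exactly at this threshold.

\section{Conclusions}\label{sec:concl}
We extended the submanifold theorem for cPNNs from full filter length to arbitrary lengths and spatial dimensions.
If $p\ge2^\nu q$, then almost every feasible filter is regular, and a Riemannian gradient step can be taken there without violating orthogonality or enlarging the filter.
In contrast to the Cayley retraction used in \cite{HNS}, our retraction is local, and its guaranteed step size shrinks near the singular set.

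For signals, we obtained the exact channel threshold and the exact singular set.
Two questions remain open for $\nu\ge2$.
First, the smallest threshold that works for all filter lengths lies between $(2^\nu-1)q-2^{\nu-1}+1$ and $2^\nu q$, but we have not determined it.
Second, we do not know whether the regular filters are dense and form a connected set under the assumptions of Theorem~\ref{thm:main}.

\end{document}
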